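# The Memory Cost of K-Distinct Reservoir Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

K-distinct reservoir sampling returns the first $K$ distinct symbols of a uniformly random permutation of a data stream. To do so it stores $K$ symbols and $K$ counters. In this paper we determine how much of this memory is needed. For streams of known length $n\ge 4K$ over $m>K\ge2$ symbols, we show that exact one-pass sampling takes

$$K\log m+\lfloor K/2\rfloor\log n\pm O(K\log(K\log n))$$

bits, not counting a clock. For $K=n^{o(1)}$, about half of the counter memory is therefore necessary and the rest can be removed. If the order of the sample is not required, $\lfloor K/2\rfloor$ becomes 1. If a total variation error $\varepsilon\le 1/(4K)$ is allowed, the $n$ in the second term becomes $\min\{n,\log(1/\varepsilon)\}$. The lower bounds hold for every randomized algorithm that is charged for the randomness it retains. The upper bounds place no limit on computation, and need at most one more symbol and one more counter when $n$ is only a bound on the length.

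## 1 Introduction

An estimator that cannot remember every symbol must choose which ones to keep. Bellemare [2015] proposed to keep the first $K$ distinct symbols of a random permutation of the data, and showed that they can be sampled exactly and online. His algorithm stores, next to each symbol, the gap between it and the next distinct symbol in the permutation. The gaps take $K\log n$ bits, so on a long stream they outweigh the sample itself.

We are interested in whether the gaps are necessary. The last one is easily dropped, since insertions behind the $K$-th distinct symbol never affect the sample. The other $K-1$ look essential, because the probability of a sample has $K-1$ denominators that vary independently with the data. We show that this impression is wrong by a factor of two. Up to lower-order terms, the memory needed beyond the symbols is as follows.

| Task | Bits beyond $K\log m$ |
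|---|---|
| Exact, Bellemare's algorithm | $K\log n$ |
| Exact and ordered, optimal | $\lfloor K/2\rfloor\log n$ |
| Exact and unordered, optimal | $\log n$ |
| Error $\varepsilon\ge 2^{-n}$ and ordered, optimal | $\lfloor K/2\rfloor\log\log(1/\varepsilon)$ |

Our construction rests on the fact that a sorted list can be verified by comparing its entries with every second entry. Verification is weaker than sampling, so most of the work lies in converting one into the other. We run a cheap sampler with a very small bias, and cancel the bias exactly by perturbing its behaviour on a rare event. For the lower bound, we show that each disjoint pair of consecutive ranks contributes its own factor to the rank of a matrix.

The distribution we study is known as successive sampling [Rosén, 1972]. It is usually generated from real-valued random keys [Efraimidis and Spirakis, 2006; Pettie and Wang, 2025], or from per-symbol counts and a random threshold [Cohen *et al.*, 2007], an approach descended from Gibbons and Matias [1998]. These methods keep a number for each sampled symbol. Closest to our work is Bellemare's algorithm, which is exact with finite memory. Jayaram *et al.* [2022] studied exact samplers that may declare failure, and proved a lower bound for streams with deletions. Draper and Saad [2026] bounded the space needed to sample a known distribution with little wasted entropy. We know of no earlier lower bound on the counter memory of distinct sampling. Among our tools, the use of matrix rank to bound probabilistic automata goes back to Carlyle and Paz [1971], and geometric levels to Flajolet and Martin [1985]. Turakainen [1969] hid a signed automaton inside a stochastic one, at a scale that shrinks exponentially with the input length.

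## 2 Background

Let $\mathcal X$ be an alphabet of size $m$, let $x_{1:n}\in\mathcal X^n$ be a stream, and let $N(x)$ be the number of occurrences of $x$ in it. We write $[n]:=\{1,\dots,n\}$, and logarithms are in base 2. Throughout, $2\le K<m$ and $n\ge4K$. All implied constants are absolute.

The *K-distinct sample* of $x_{1:n}$ is the list $y_1,\dots,y_K$ of the first $K$ distinct symbols of a uniformly random permutation of $x_{1:n}$. A given list has probability

$$\prod_{k=1}^K\frac{N(y_k)}{n-N(y_1)-\dots-N(y_{k-1})}.$$

Equivalently, we may sort the symbols by independent exponential variables with rates $N(x)$. Samplers need only be correct on streams with at least $K$ distinct symbols.

## 3 Budget Distinct Sampling

**Definition 1.** *A* sampler of width $W$ *has at most $W$ states at each time. Its initial state is random. At time $t$ it draws its next state from a distribution depending on $t$, $x_t$ and its current state. At time $n$ it draws an output from a distribution depending on its state. It has* error $\varepsilon$ *if, on every stream, its output is within total variation distance $\varepsilon$ of the target.*

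Such a sampler uses $\log W$ bits. Its transition probabilities may be arbitrary real numbers. The next definition lets us treat ordered and unordered samples together.

**Definition 2.** *Let $C\subseteq[K]$ contain $K$. The* C-sample *is the chain of sets $(\{y_1,\dots,y_k\}:k\in C)$. The* pivot ranks *$k_1<\dots<k_d=K$ are found by starting from $K$ and repeatedly taking the largest element of $C\setminus\{1\}$ that is at least two below the previous choice.*

Every element of $C\setminus\{1\}$ equals $k_i$ or $k_i-1$ for some $i$. The ordered sample has $C=[K]$ and $d=\lfloor K/2\rfloor$. The unordered sample has $C=\{K\}$ and $d=1$.

**Theorem 1.** *Let $0\le\varepsilon\le1/(4K)$ and $\nu:=\min\{n,\log(1/\varepsilon)\}$. The least width $W$ of a sampler for the C-sample with error $\varepsilon$ satisfies*

$$\log W=K\log m+d\log\nu\pm O(K\log(K\log n)).$$

We describe the sampler in this section and prove both bounds in Section 4.

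### 3.1 The Truncated Reservoir

Let $L:=\lceil\log n\rceil$ and $R:=5KL$. Each position $t$ receives a random *level* $\lambda_t$. The levels $-K-1,\dots,-1$ go to a uniformly random tuple of $K+1$ distinct positions. Every other position receives an independent level in $\{0,\dots,L\}$, with $\Pr\{\lambda_t\le\ell\}=2^{\ell-L}$. There are $L+K+2\le n$ levels in all. They can be generated online with $2^{K+1}$ states, by taking each unused negative level with probability $1/(n-t+1)$ at time $t$.

Each position also receives an independent *tie-breaker* $v_t$, uniform on $(0,1)$. The pairs $(\lambda_t,v_t)$ are exchangeable, so their lexicographic order is a uniform permutation.

**Definition 3.** *Let $B_\ell(t)$ be the set of symbols that occur before time $t$ at a level below $\ell$. Position $t$ is* redundant *if $x_t\in B_{\lambda_t}(t)$. A* run *consists of all non-redundant positions with a given level $\ell$ and a given value of $|B_\ell(t)|$. It is* live *if this value is below $K$. A position is* late *if at least $R$ positions precede it in its run.*

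We use two systems of keys. In both, redundant positions have key $\infty$.

- The *ideal key* of any other position is $(\lambda_t,v_t)$.
- Its *truncated key* is $(\lambda_t,1+t)$ if it is late, and $(\lambda_t,v_t)$ otherwise.

Each system orders the symbols by their smallest key, and so defines a C-sample. We call its law $P$ for ideal keys and $P'$ for truncated keys. A redundant position is never the first occurrence of its symbol in the permutation, so $P$ is the target law.

**Lemma 1.** *Some live run has more than $r$ positions with probability at most $\eta(r):=n^22^{-r}$. This holds over any alphabet, even if $x_t$ is chosen after seeing the earlier levels.*

*Proof.* Fix $\ell\ge1$ and $j<K$. Consider the times at which $|B_\ell(t)|=j$, $x_t\notin B_\ell(t)$ and $\lambda_t\le\ell$. At each of them $\lambda_t<\ell$ with conditional probability at least $1/2$, and this ends the run. The run therefore exceeds $r$ positions with probability at most $2^{-r}$.

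Each position has level 0 with conditional probability at most $1/n$. More than $r$ do so with probability at most $1/(r+1)!\le2^{-r}$. A negative level holds only one position. A union bound over $KL+1\le n^2$ events finishes the proof. □

**Lemma 2.** *The $K$ symbols with the smallest truncated keys can be maintained, in order, with $m^K(K\log n)^{O(K)}$ states.*

*Proof.* We store these symbols in order, with their levels and whether their keys are late. For each level $\ell$ occupied by a stored symbol we also keep:

- the length of its current run, capped at $R$;
- the number $u_\ell$ of non-late, non-redundant positions it has received since it was last unoccupied;
- the rank, among those $u_\ell$ tie-breakers, of each stored non-late key at this level.

A level has at most $K$ live runs, so $u_\ell\le KR$. This gives the stated number of states.

Suppose $x_t$ arrives at level $\ell$. If $K$ stored symbols have lower levels, we ignore it. Otherwise $B_\ell(t)$ is exactly the set of stored symbols below level $\ell$, so we can tell whether $t$ is redundant.

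We can also tell whether $t$ is late. If $\ell$ is occupied, we have its run length. If not, its current run is empty: a position in that run would have a symbol whose lowest level is $\ell$, and the first such symbol in key order would be stored.

A late key goes behind all other keys of its level. A non-late key takes a uniform rank in $[u_\ell+1]$. This is the correct conditional law, because lateness and occupancy depend only on the stream and the levels. Finally, we update the list and reset the run length of each occupied level $j$ for which $x_t$ has just entered $B_j$. These levels are known, since an unstored symbol has never occurred below an occupied level. □

We call this sampler the *truncated reservoir*. Its output has law $P'$, and it remains to cancel the bias $P-P'$.

### 3.2 Pivots and Witnesses

Fix a key system and a prefix of the stream with at least $K$ distinct symbols. Let $\theta_k$ be the $k$-th smallest of the symbols' keys. The *pivot of rank $k$* is the position $r_k$ with this key. The *witness* of a sampled symbol is its first position with key at most $\theta_K$.

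Call a set of positions $S=\{s_1<\dots<s_J\}$ *admissible* if $J\in\{K,K+1\}$ and its symbols are distinct. Write $x(S)$ for the set of these symbols. A position $s$ is *known* if $x_s=x_{s_j}$ for some $j\le K$ with $s_j\le s$.

Suppose we are given candidate pivots $r_k$, with finite keys $\theta_k$, for a set of ranks that includes $K$. They are the true pivots, and $s_1,\dots,s_K$ are the witnesses, if and only if the following hold within the prefix.

- **(a)** The positions $s_1,\dots,s_K$ have keys at most $\theta_K$, and every unknown position has a key above $\theta_K$.
- **(b)** For each given rank $k$, we have $\theta_k\le\theta_K$, exactly $k-1$ symbols occur with a key below $\theta_k$, and $x_{r_k}$ is not one of them.

Indeed, (b) says that $\theta_k$ is the $k$-th smallest symbol key, and (a) then identifies the witnesses.

For a set $A$ of $K$ or $K+1$ symbols, let $U(A)$ be the law of the C-sample read from a uniform ordering of $A$. For each admissible $S$ we now define *outcomes* $o$, events $E_{S,o}$ and signed measures $M_{S,o}$.

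**Case $J=K$.** An outcome is a possible C-sample of the symbols $x(S)$, written in terms of their indices in $[K]$. The event $E_{S,o}$ is that at time $n$ the witnesses are $S$ and the C-sample is $o$. Its pivots are those of ranks $k_1,\dots,k_d$. With $\delta_o$ the point mass at this sample,

$$M_{S,o}:=\delta_o-U(x(S)).$$

**Case $J=K+1$.** An outcome is an index $o\in[K]$. Let $t:=s_{K+1}$. The event $E_{S,o}$ is that at time $t-1$ the witnesses are $s_1,\dots,s_K$, the $K$-th symbol is $x_{s_o}$, and position $t$ has a key below $\theta_K$. Its only pivot is that of rank $K$, and

$$M_{S,o}:=U(x(S)\setminus\{x_{s_o}\})-U(x(S)\setminus\{x_t\}).$$

In both cases, let $F_{S,o}\subseteq E_{S,o}$ add the requirement that some position at the level of a pivot is late. Here we consider positions up to $n$ in the first case and up to $t$ in the second. Unprimed events refer to ideal keys and primed events to truncated keys.

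**Lemma 3.** *Summing over admissible sets and their outcomes,*

$$P-P'=\sum_{S,o}\big(\Pr\{F_{S,o}\}-\Pr\{F'_{S,o}\}\big)M_{S,o}.$$

*Proof.* Let $A_t$ be the set of sampled symbols at time $t$, let $Y$ be the final C-sample, and let $t_0$ be the time at which the $K$-th distinct symbol appears. Then

$$\delta_Y=U(A_{t_0})+\sum_{t>t_0}\big[U(A_t)-U(A_{t-1})\big]+\big[\delta_Y-U(A_n)\big].$$

Each change of $A_t$ corresponds to exactly one event of the second case, and the last bracket to exactly one event of the first. Taking expectations,

$$P=U(A_{t_0})+\sum_{S,o}\Pr\{E_{S,o}\}M_{S,o}.$$

The same holds for $P'$, with the same set $A_{t_0}$. It thus suffices to show that $E_{S,o}\setminus F_{S,o}=E'_{S,o}\setminus F'_{S,o}$.

Suppose either event occurs. No position at a pivot level is late, so the two systems agree on every comparison with a pivot. Hence (a) and (b) hold in both systems, with the same pivots. The outcome is also the same. Comparisons with the pivot of rank $k$ determine the sets of the first $k-1$ and the first $k$ symbols, and at time $n$ the first symbol is the one at level $-K-1$. □

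### 3.3 The Pivot Sampler

The *masked stream* of an admissible set $S$ shows a mark at each position of $S$. At every other known position it shows the index $j$ of the symbol, and elsewhere it shows 0. We regard each mark and each 0 as a symbol never seen before. The probabilities in Lemma 3 can be reproduced from the masked stream alone.

**Lemma 4.** *Fix $J$ and a key system, let $Q\in\mathbb N\cup\{\infty\}$, and let $D:=\min\{n,dKQ\}$. There is a machine, the* shadow, *with $(D+d)^d(K\log n)^{O(K)}$ states, that reads a masked stream and either rejects or reports an outcome. It has the following properties.*

1. *For some $\gamma_J\ge n^{-2K}$, the same for both key systems, and every admissible $S$ of size $J$,*
$$\sum_o\big|\Pr\{\text{report } o\}-\gamma_J\Pr\{F_{S,o}\}\big|\le2\eta(Q).$$
*For truncated keys, $F'$ replaces $F$.*
2. *It reports with probability at most $\eta(R)$, even if each input letter is chosen after seeing its state.*

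*Proof.* We first allow the shadow to store real numbers. For each of its at most $d$ pivots it guesses a position, a level $\ell_k$, and whether the position is late. The guesses are uniform, with distinct positions. Every guess thus has the same probability $\gamma_J\ge(2n^2)^{-d}\ge n^{-2K}$. The positions are revealed online, as the negative levels are, so they need not be stored. The pivots' tie-breakers are drawn at the start and stored. The shadow rejects malformed inputs, and guesses with some $\ell_k>\ell_K$.

The shadow then draws its own levels online. It stores the lowest level of each marked symbol since its mark, and the current run length, capped at $R$, of each pivot level. Within the relevant prefix, it rejects as soon as an unknown position falls below level $\ell_K$, which violates (a). It also rejects as soon as $K$ symbols have fallen below that level, which violates (b).

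Until then, the sets $B_\ell$ with $\ell\le\ell_K$ contain only symbols that are already marked, and they are the same for the true and masked streams. Positions of level at most $\ell_K$ therefore have the same keys in both streams. Higher positions lie above every pivot.

So the shadow can compare each key with each pivot's key. It needs a fresh tie-breaker only in live runs at pivot levels, and it discards that tie-breaker at once. A comparison with a late pivot needs only the knowledge of whether that pivot has passed.

The shadow verifies its guesses, checks (a), and records for each pivot its symbol and the marked symbols that have occurred below it. From this record it checks (b) and finds the outcome. When $J=K$ it also records the symbol at level $-K-1$. When $J=K+1$ it checks the key of the last mark and stops there. It reports if all checks pass and it has seen a late position at a pivot level.

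Exactly one guess is correct on $F_{S,o}$, so it reports $o$ with probability $\gamma_J\Pr\{F_{S,o}\}$. Apart from the stored tie-breakers, it has $(K\log n)^{O(K)}$ states.

We now discretize the $j\le d$ stored tie-breakers. We use the theorem of Tchakaloff and Richter [see Bayer and Teichmann, 2006]: the uniform law on an open simplex in $\mathbb R^j$ has the same moments of degree at most $D$ as some distribution on at most $\binom{D+j}{j}$ of its points. We apply it to each of the $j!$ orderings of the tie-breakers. This gives a distribution on at most $(D+d)^d$ points, which the shadow uses instead.

Fix the guess, the levels and the ordering. Each fresh tie-breaker falls into one of $j+1$ intervals, whose lengths are affine in the stored values. Hence the probability of each report is a polynomial in those values. Its degree is at most the number of positions in live runs of the masked stream at pivot levels. This number never exceeds $n$, and by Lemma 1 it exceeds $dKQ$ with probability at most $\eta(Q)$. Outside that event the discretization changes nothing, which proves the first property.

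A report requires a live run of the masked stream with more than $R$ positions. The state reveals nothing about future levels beyond what the past levels do, so the second property also follows from Lemma 1. □

Because the shadow rarely reports, all its reporting probabilities can be scaled up. We use an $h$-transform [Doob, 1957] with a function $h$ that does not depend on the input.

**Lemma 5.** *Suppose a finite machine reports with probability at most $\eta$, even when its input is chosen after seeing its state. For any $0<c\le1/\eta$ there is a machine with one more state that, on every input, makes each report with exactly $c$ times the probability.*

*Proof.* Let $\pi$ be the initial law and $T_t(\sigma,a,\sigma')$ the transition probabilities on letter $a$, with reporting states absorbing. Let $h_n$ be the indicator of the reporting states, and let

$$h_{t-1}(\sigma):=\max_a\sum_{\sigma'}T_t(\sigma,a,\sigma')\,h_t(\sigma').$$

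By assumption $\sum_\sigma\pi(\sigma)h_0(\sigma)\le\eta$. The new machine starts in $\sigma$ with probability $c\,\pi(\sigma)h_0(\sigma)$ and moves with probabilities $T_t(\sigma,a,\sigma')h_t(\sigma')/h_{t-1}(\sigma)$. In both cases the probabilities sum to at most 1, and the remainder goes to a rejecting state. Along any reporting path, the factors $h_t$ telescope. □

Let $\alpha:=1/(K+1)!$ and $c_J:=4\binom nJ/(\alpha\gamma_J)$. Then $c_J\le n^{3K+2}$ and $\eta(R)\le n^{2-5K}$, so Lemma 5 applies to the shadow with $c=c_J$.

> **Algorithm 1** The Pivot Sampler.
>
> 1. Draw $J\in\{K,K+1\}$ and a sign $\pm$ uniformly.
> 2. Start the shadow for $J$, scaled by $c_J$. Use ideal keys if the sign is $+$ and truncated keys otherwise.
> 3. Run the truncated reservoir with independent randomness. Let $S$ be the positions to which it gives its $J$ lowest levels, and feed the masked stream of $S$ to the shadow.
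> 4. **If** $S$ is admissible and the shadow reports $o$, **then** immediately draw a sample from $U(x(S))\pm\alpha M_{S,o}$ and hold it as the output.
> 5. **Otherwise** output the reservoir's sample.

## 4 Analysis

### 4.1 The Upper Bound

**Theorem 2.** *Let $Q:=R+\lceil\log(1/\varepsilon)\rceil$, with $Q=\infty$ if $\varepsilon=0$. Then Algorithm 1 has error $\varepsilon$ and width $m^K\nu^d(K\log n)^{O(K)}$.*

*Proof.* We first check that step 4 draws from a probability distribution. The measure $M_{S,o}$ has total mass zero and entries in $[-1,1]$. Every point of its support has mass at least $\alpha$ under $U(x(S))$.

Marked positions have the lowest levels. The reservoir therefore holds every marked symbol until a $(K+1)$-th mark arrives, and at that moment the remaining symbol is the current input. So the algorithm never stores more than $K$ symbols. It only adds the order in which the marks arrived. Since $D=O(\nu K^3\log n)$, Lemmas 2 and 4 give the width.

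Now condition on $J$, the sign and an admissible $S$. The $J$ lowest levels are assigned to $S$ in uniform order, independently of the shadow. The reservoir's output thus has law $U(x(S))$, and a report of $o$ changes this law by $\pm\alpha M_{S,o}$. Writing $p^\pm_{S,o}$ for the unscaled probability of that report, the output has law

$$P'+\sum_{S,o}\frac{\alpha\,c_{|S|}}{4\binom n{|S|}}\big(p^+_{S,o}-p^-_{S,o}\big)M_{S,o}
=P'+\sum_{S,o}\frac{p^+_{S,o}-p^-_{S,o}}{\gamma_{|S|}}\,M_{S,o}.$$

If $Q=\infty$, this equals $P$ by Lemmas 3 and 4. In general, each $M_{S,o}$ is a difference of two probability distributions. Averaging Lemma 4 over $J$, the sign and $S$ then bounds the error by

$$2\alpha\,\eta(Q)\max_Jc_J\le\eta(Q)/\eta(R)=2^{R-Q}\le\varepsilon.\qquad\square$$

**Remark 1.** *The factor $\nu^d$ comes entirely from the pivots' tie-breakers, which are drawn before the stream begins and never change. Apart from the symbols, only $O(K\log(K\log n))$ bits are ever rewritten.*

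### 4.2 The Lower Bound

**Theorem 3.** *Every sampler for the C-sample with error $\varepsilon\le1/(4K)$ has width at least $\binom{m-1}K$. If $q$ is an integer with $1\le q\le(n-K-1)/(2d)$ and $\varepsilon\le n^{-d(4q+K+7)}$, its width is at least*

$$\binom{m-1}{K}\,q^d.$$

*Proof.* Fix a symbol $z$ and the time $t:=K+dq$, taking $q=1$ for the first claim.

**Separating the symbols.** For each $K$-set $A\subseteq\mathcal X\setminus\{z\}$ we define a set $Z_A$ of states at time $t$. A state belongs to $Z_A$ if, for every $x\in A\cup\{z\}$, continuing with $n-t$ copies of $x$ gives an output within $A\cup\{x\}$ with probability above $1/2$. Consider a prefix whose set of symbols is $A$. By Markov's inequality it leads outside $Z_A$ with probability at most $2(K+1)\varepsilon<1$. In particular, $Z_A$ is nonempty.

These sets are disjoint. Suppose a state lies in both $Z_A$ and $Z_{A'}$. Continuing with $z$, some output has its $K$ symbols in $(A\cap A')\cup\{z\}$, so there is an $x\in A\cap A'$. Continuing with this $x$, some output has its $K$ symbols in $A\cap A'$. Hence $A=A'$. This proves the first claim, and it remains to show that $|Z_A|\ge q^d$.

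**A product of matrices.** Identify $A$ with $[K]$ and set $k_0:=0$. Split $A$ into the blocks $G_i:=\{k_{i-1}+1,\dots,k_i\}$, each of size at least two. For $a,b\in\{0,\dots,q\}^d$ we define a prefix and a suffix.

- The prefix contains each symbol of $A$ once. For each $i$ it then contains $a_i$ copies of $k_i$ and $q-a_i$ copies of $k_i-1$.
- The suffix contains, for each $i$, $b_i$ copies of $k_i$ and $q-b_i$ copies of $k_i-1$. It ends with $n-K-2dq\ge1$ copies of $z$.

Let $\mathcal E$ be the event that $\{y_1,\dots,y_{k_i}\}=[k_i]$ for all $i$, and let $H(a,b)$ be its probability under the target law. This event can be read from the C-sample.

Sort the symbols by independent exponential variables. Then $\mathcal E=\bigcap_i\mathcal E_i$, where $\mathcal E_i$ says that all of $G_i$ precedes $z$ and the later blocks. The order of independent exponentials is independent of their minimum. Therefore $\mathcal E_i$ is independent of $(\mathcal E_j:j>i)$.

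The total count $T_i\in[n]$ of $z$ and the later blocks does not depend on $a$ or $b$. It follows that $H=H_1\otimes\dots\otimes H_d$, where $H_i(a_i,b_i)$ equals

$$\int_0^1T_i\zeta^{T_i-1}(1-\zeta)^{|G_i|-2}\big(1-\zeta^{1+a_i+b_i}\big)\big(1-\zeta^{1+2q-a_i-b_i}\big)\,d\zeta .$$

**Each factor is definite.** Let $f\in\mathbb R^{q+1}$ be a unit vector with sum zero, and let $p(\zeta):=\sum_jf_j\zeta^j$. The last two factors of the integrand multiply to

$$\big(1+\zeta^{2q+2}\big)-\zeta\,\zeta^{a_i}\zeta^{b_i}-\zeta\,\zeta^{q-a_i}\zeta^{q-b_i}.$$

The first term contributes nothing to $f^\top H_if$, and each of the others contributes minus a square. Hence

$$-f^\top H_if\ge\int_0^1\zeta^n(1-\zeta)^Kp(\zeta)^2\,d\zeta.$$

On $I:=[1-2/n,1-1/n]$ the weight $\zeta^n(1-\zeta)^K$ is at least $n^{-K-2}$. Take $q+1$ points of $I$ with spacing $\delta:=1/(n(q+1))\ge2n^{-2}$. The coefficients of each Lagrange basis polynomial for these points have absolute sum at most $(2/\delta)^q\le n^{2q}$. By Cauchy–Schwarz, the values of $p^2$ at the points sum to at least $n^{-4q-1}$. Integrating over the location of the first point gives $\int_Ip^2\ge n^{-4q-3}$. We conclude that

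$$-f^\top H_if\ge\beta:=n^{-4q-K-5}.$$

Let $\mathcal V$ be the tensor product of the $d$ sum-zero subspaces, which has dimension $q^d$. The form $(-1)^dH$, restricted to $\mathcal V$, has all its eigenvalues at least $\beta^d$.

**Counting states.** Let $\tilde H(a,b)$ be the probability that the sampler is in $Z_A$ at time $t$ and that its output satisfies $\mathcal E$. Conditioning on the state at time $t$ shows that $\tilde H$ has rank at most $|Z_A|$. Its entries differ from those of $H$ by at most $(2K+3)\varepsilon\le n\varepsilon$. In operator norm, therefore,

$$\|H-\tilde H\|\le(q+1)^dn\varepsilon<\beta^d.$$

So $\tilde H$ is injective on $\mathcal V$, and $|Z_A|\ge q^d$. □

*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound, take the largest $q$ allowed by Theorem 3. If there is none, set $q=1$ and use its first claim. In either case $q+1$ violates one of the two conditions, so $\nu=O(qK^2\log n)$. Finally, $\binom{m-1}K\ge(m/2K)^K$. □

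### 4.3 Streams of Unknown Length

Bellemare's sampler can be queried at any time. Theorem 3 applies to such samplers, and our construction extends to them at a small cost.

**Theorem 4.** *Let $0\le\varepsilon\le1/(4K)$. There is a sampler with error $\varepsilon$ at each time $t\le n$ that uses*

$$(K+1)\log m+d'\log\nu+O(K\log(K\log n))$$

*bits, where $d'=\lceil K/2\rceil$ for the ordered sample and $d'=1$ for the unordered sample.*

*Proof.* We make three changes.

First, we remove the negative levels. For the ordered sample with $K$ odd, we add a pivot of rank 1. Lemmas 1–3 then hold for every prefix. For $J=K$, the shadow is now in a reporting state at time $t$ when all its pivots have passed and its checks hold for $x_{1:t}$. It keeps running afterwards. Lemma 4 holds at each $t$, with $d'$ in place of $d$, and its second property bounds the probability of ever reporting.

Second, in Lemma 5 we set $h_t=1$ on reporting states and use the recursion elsewhere. As $h_t\le1$, the new transition probabilities still sum to at most 1. Taking $c=1/\eta(R)$, the probability of each report at each time is multiplied by $c$.

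Third, we mark the positions of level 0, and use one extra slot to retain the first $K+1$ marked symbols. A given $J$-set $S\subseteq[t]$ is the set of marks at time $t$ with probability

$$\pi_t=2^{-LJ}(1-2^{-L})^{t-J}\ge(2n)^{-K-1}/4.$$

If $S$ is admissible, none of its positions is late, so the reservoir's sample has conditional law $U(x(S))$. When there are exactly $J$ marks, $S$ is admissible and the shadow reports $o$, we answer the query from $U(x(S))\pm\alpha_tM_{S,o}$, where $\alpha_t:=4/(c\gamma_J\pi_t)$. Queries do not change the state.

Taking $R$ to be a large enough constant multiple of $KL$ ensures $\alpha_t\le\alpha$. The calculation of Theorem 2 now applies at each $t$. □

## 5 Discussion

The saving is already visible in the sampling probabilities. With $N_k:=N(y_k)$,

$$\frac{N_2}{(n-N_1)(n-N_1-N_2)}=\frac1{n-N_1-N_2}-\frac1{n-N_1},$$

so two consecutive denominators never have to be known at once. The difficulty is the minus sign, since a sampler cannot subtract one probability from another. Algorithm 1 confines the subtraction to a term small enough to be absorbed by an event of known probability.

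Our results also show that nearly all of the counter memory pays for exactness. For $K=n^{o(1)}$, an ordered sample with error $n^{-100}$ needs $o(K\log n)$ bits beyond its symbols. An exact one needs about $\lfloor K/2\rfloor\log n$.

The Pivot Sampler settles how many states are needed, and we do not propose it as a practical replacement. Its transition probabilities come from a large dynamic program, and its lower-order term dominates at moderate $n$. Our bounds also concern sampling alone: the Budget SAD estimator of Bellemare [2015] keeps frequency counts in addition to its sample. We leave open whether the extra symbol in Theorem 4, or the extra pivot for odd $K$, is necessary.

## 6 Conclusion

In this paper we determined the memory needed for K-distinct sampling from a stream of known length, up to $O(K\log(K\log n))$ bits and for every error from 0 to $1/(4K)$. Beyond the symbols themselves, an exact ordered sample costs the equivalent of $\lfloor K/2\rfloor$ counters. An exact unordered sample costs the equivalent of one.

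## References

[Bayer and Teichmann, 2006] Christian Bayer and Josef Teichmann. The proof of Tchakaloff's theorem. *Proceedings of the American Mathematical Society*, 134(10):3035–3040, 2006.

[Bellemare, 2015] Marc G. Bellemare. Count-based frequency estimation with bounded memory. In *Proceedings of IJCAI*, 2015.

[Carlyle and Paz, 1971] Jack W. Carlyle and Azaria Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5(1):26–40, 1971.

[Cohen *et al.*, 2007] Edith Cohen, Nick Duffield, Haim Kaplan, Carsten Lund, and Mikkel Thorup. Sketching unaggregated data streams for subpopulation-size queries. In *Proceedings of PODS*, 2007.

[Doob, 1957] Joseph L. Doob. Conditional Brownian motion and the boundary limits of harmonic functions. *Bulletin de la Société Mathématique de France*, 85:431–458, 1957.

[Draper and Saad, 2026] Thomas L. Draper and Feras A. Saad. Space-entropy lower bounds for random sampling. arXiv:2607.14503, 2026.

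[Efraimidis and Spirakis, 2006] Pavlos S. Efraimidis and Paul G. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 97(5):181–185, 2006.

[Flajolet and Martin, 1985] Philippe Flajolet and G. Nigel Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31(2):182–209, 1985.

[Gibbons and Matias, 1998] Phillip B. Gibbons and Yossi Matias. New sampling-based summary statistics for improving approximate query answers. In *Proceedings of ACM SIGMOD*, pages 331–342, 1998.

[Jayaram *et al.*, 2022] Rajesh Jayaram, David P. Woodruff, and Samson Zhou. Truly perfect samplers for data streams and sliding windows. In *Proceedings of PODS*, 2022.

[Pettie and Wang, 2025] Seth Pettie and Dingyu Wang. Universal perfect samplers for incremental streams. In *Proceedings of SODA*, 2025.

[Rosén, 1972] Bengt Rosén. Asymptotic theory for successive sampling with varying probabilities without replacement, I. *Annals of Mathematical Statistics*, 43(2):373–397, 1972.

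[Turakainen, 1969] Paavo Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21:303–309, 1969.
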